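# Loss and enforcement of incremental passivity in quasilinear magneto-quasistatic coupled problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasilinear magneto-quasistatic equations for a conductor driven by stranded windings are passive, and so are their finite element and proper orthogonal decomposition (POD) models. We ask whether they are also incrementally passive, that is, whether the map from voltages to currents is monotone. We consider 3D Lipschitz domains, windings outside the conductor, and a strongly monotone, Lipschitz continuous, isotropic material law which is linear outside the conductor. First, we prove that if the windings are magnetically coupled to the conductor, then the field model is incrementally passive only for linear materials, however large the winding resistance. The proof combines a nonlinear skin effect limit, an inequality for self-similar diffusion, and a Tauberian argument. Next, we show that finite element and POD models, in contrast, are incrementally passive above a finite critical resistance. For nonlinear materials, coupled windings and quasi-uniform fitted meshes of width $h$ on polyhedra, this resistance lies between multiples of $h^{-1}$ and $h^{-2}$. Finally, we enforce incremental passivity by an explicit constant feedthrough term which stays bounded under mesh refinement and does not depend on the reduced order.

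## 1 Introduction

Transformers and inductors with iron cores are commonly described by the magneto-quasistatic (MQS) equations, which become quasilinear when the iron saturates. A surrounding circuit sees such a device only through the voltages and currents of its windings. The coupled problem is well-posed [1] and passive [2]. Kerler-Back, Reis and Stykel [3] have shown that passivity survives discretization by the finite element method (FEM) and reduction by proper orthogonal decomposition (POD). For hyper-reduced models, they propose to enforce it by perturbing the output.

Passivity compares a trajectory with the state of rest. Incremental passivity compares two arbitrary trajectories, and it is the property needed to treat a circuit by monotone operator methods [4, 5]. Monotone port-Hamiltonian systems with a convex quadratic Hamiltonian have this property [6], whereas a lossless lumped inductor or capacitor has it only if it is linear [4, 5]; see also [7]. These results do not decide the question for the MQS system of [3]. Its nonlinearity is confined to the conductor, where every change of the field is damped by eddy currents, and the winding resistance adds further losses. One may therefore expect the losses to dominate a weak nonlinearity. To our knowledge, this has not been investigated.

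Our first contribution shows that the expectation is false for the field model. For windings that lie outside the conductor and are magnetically coupled to it, incremental passivity holds if and only if the material is linear (Theorem 6). The resistance, the conductivity and the strength of the nonlinearity play no role, and only Lipschitz regularity of the geometry and of the material law is required. The proof rests on a high-frequency limit in which the conductor acts as a family of one-dimensional nonlinear diffusion problems. Such nonlinear surface impedances have long been used in engineering [8, 9]. The rigorous justifications known to us concern linear materials, e.g., [10, 11].

Our second contribution shows that the expectation is true for FEM and POD models. Each of them is incrementally passive above a finite resistance. For nonlinear materials and coupled windings, however, this threshold diverges under mesh refinement (Theorem 8). Discretization can thus create a property which the field model lacks. Our third contribution is a remedy that is uniform in the mesh: an output perturbation of the form used in [3], but with an explicit constant coefficient (Theorem 10).

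Section 2 introduces the models and the notion of critical resistance. The skin effect limit is derived in Section 3 and applied to the field model in Section 4. Section 5 treats the FEM and POD models, Section 6 the enforcement, and Section 7 lists open points.

**Notations.** The Euclidean norm is $|\cdot|$. The inner product and norm of $L^2(\Omega;\mathbb R^3)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and the subscripts $C$ and $I$ restrict them to the subdomains $\Omega_C$ and $\Omega_I$. For two trajectories, $\Delta$ denotes the difference of corresponding quantities. The letters $c$ and $C$ stand for positive constants that may change from line to line.

## 2 Model problem

For a fixed but arbitrary $T>0$, we study the system

$$
\begin{aligned}
\partial_t(\sigma A)+\nabla\times\big(\nu(\cdot,|\nabla\times A|)\nabla\times A\big)&=\chi\, i &&\text{in }\Omega\times(0,T],\\
\psi'+R\,i=v,\qquad \psi&=\int_\Omega\chi^TA\,d\xi &&\text{on }(0,T].
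\end{aligned}\tag{1}
$$

The vector potential $A$ has vanishing tangential trace on $\partial\Omega$, and initially $\sigma A(0)=0$ and $\psi(0)=0$. The input is the voltage $v$, the output is the current $i$, and $\psi$ is the flux linkage, all with values in $\mathbb R^m$.

**Assumption 1** (Geometry, materials, windings).

a) $\Omega\subset\mathbb R^3$ is a bounded, simply connected Lipschitz domain with connected boundary. The conductor $\Omega_C$ is a Lipschitz domain with $\overline\Omega_C\subset\Omega$, and $\Omega_I=\Omega\setminus\overline\Omega_C$.

b) The conductivity $\sigma$ equals a constant $\sigma_C>0$ on $\Omega_C$ and vanishes on $\Omega_I$.

c) The reluctivity $\nu(\xi,\zeta)$ equals a constant $\nu_I>0$ on $\Omega_I$ and $\nu_C(\zeta)$ on $\Omega_C$. The difference quotients of $\zeta\mapsto\nu_C(\zeta)\zeta$ lie in $[m_C,L_C]$ with $m_C>0$.

d) $R\in\mathbb R^{m\times m}$ satisfies $R=R^T>0$.

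e) The columns of $\chi\in L^2(\Omega;\mathbb R^{3\times m})$ are linearly independent and divergence-free, and they vanish on $\Omega_C$.

This is the setting of [3] with the windings placed in the non-conducting subdomain. We write $\Gamma=\partial\Omega_C$, let $n$ be the unit normal pointing into $\Omega_C$, and set

$$
g(b)=\nu_C(|b|)\,b,\qquad m_\nu=\min(m_C,\nu_I),\qquad \bar\nu=\tfrac12(L_C+m_C),\qquad \eta=\tfrac12(L_C-m_C),
$$

where $b\in\mathbb R$ or $b\in\mathbb R^3$. Almost everywhere, the Jacobian of $g$ is symmetric with eigenvalues in $[m_C,L_C]$. Hence $g$ is strongly monotone with constant $m_C$, and $b\mapsto g(b)-\bar\nu b$ has Lipschitz constant $\eta$. The columns of $\chi$ are curls [12, Thm. I.3.4], so there is a constant $c_\chi$ with $|(\chi a,\varphi)|\le c_\chi|a|\,\|\nabla\times\varphi\|$ for all $a\in\mathbb R^m$ and $\varphi\in H_0(\mathrm{curl},\Omega)$.

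### 2.1 Weak formulation and Galerkin models

Let $\mathcal V$ be $H_0(\mathrm{curl},\Omega)$ or a finite-dimensional subspace, and let $\mathcal V_0$ consist of the elements of $\mathcal V$ that vanish on $\Omega_C$. Curl-free elements of $\mathcal V_0$ do not enter the equations below, and we factor them out. This corresponds to the gauge in [1] and the regularization in [3]. For $a\in\mathbb R^m$, define $P_{\mathcal V}a\in\mathcal V_0$ and the symmetric *leakage inductance matrix* $\Lambda_{\mathcal V}$ by

$$
\nu_I(\nabla\times P_{\mathcal V}a,\nabla\times\varphi)=(\chi a,\varphi)\quad\text{for all }\varphi\in\mathcal V_0,\qquad a^T\Lambda_{\mathcal V}a=\nu_I\|\nabla\times P_{\mathcal V}a\|^2 .
$$

For $\mathcal V=H_0(\mathrm{curl},\Omega)$, we omit the subscript. In this case, $P$ exists because the curl has closed range on $H_0(\mathrm{curl},\Omega_I)$ [13], and $\Lambda>0$ by Assumption 1 e).

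A *trajectory* consists of $A\in L^2(0,T;\mathcal V)$ and $i,v\in L^2(0,T;\mathbb R^m)$ such that $A|_{\Omega_C}$ and $\psi$ are $H^1$ in time and vanish at $t=0$, $\psi'+Ri=v$, and

$$
\sigma_C(\partial_tA,\varphi)_C+(g(\nabla\times A),\nabla\times\varphi)_C+\nu_I(\nabla\times A,\nabla\times\varphi)_I=(\chi i,\varphi)\quad\text{for all }\varphi\in\mathcal V. \tag{2}
$$

We speak of the *field model* if $\mathcal V=H_0(\mathrm{curl},\Omega)$, and of a *Galerkin model* if $\dim\mathcal V<\infty$ and $\Lambda_{\mathcal V}>0$. The last condition is the full rank condition on the coupling matrix $X_2$ in [3]. The FEM and POD models of [3] are Galerkin models.

Testing (2) with $\mathcal V_0$ shows that

$$
W=A-P_{\mathcal V}i\quad\text{satisfies}\quad(\nabla\times W,\nabla\times\varphi)_I=0\quad\text{for all }\varphi\in\mathcal V_0. \tag{3}
$$

Thus $W$ is a linear function of $A|_{\Omega_C}$, and $\Lambda_{\mathcal V}i=\psi-\int_\Omega\chi^TW\,d\xi$. A Galerkin model is therefore an ordinary differential equation for $(A|_{\Omega_C},\psi)$ with a Lipschitz right-hand side. It has exactly one trajectory for every $v$, and $A\in H^1(0,T;\mathcal V)$. For the field model, existence and uniqueness are proved in [1]. All these models satisfy

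$$
\int_0^tv^Ti\,d\tau\ge\int_0^ti^TR\,i\,d\tau. \tag{4}
$$

For the field model, this follows from the energy balance in [2]. For Galerkin models, take $\varphi=\partial_tA$ in (2).

We may also prescribe the current. Equation (2) is then uniquely solvable by the theory of degenerate monotone evolution equations [14, Sect. III.6]. Testing the difference of two such equations with $\Delta A$ gives

$$
\sigma_C\|\Delta A(t)\|_C^2+m_\nu\int_0^t\|\nabla\times\Delta A\|^2d\tau\le\frac{c_\chi^2}{m_\nu}\int_0^t|\Delta i|^2d\tau. \tag{5}
$$

Applying (5) to time shifts, we see that every $i\in C_c^\infty(0,T;\mathbb R^m)$ is the current of a trajectory, with

$$
\|\psi'\|_{L^2(0,T)}\le c_\chi^2m_\nu^{-1}\|i'\|_{L^2(0,T)}. \tag{6}
$$

Statements on mesh refinement use the following additional assumption.

**Assumption 2** (Meshes). The domains $\Omega$ and $\Omega_C$ are polyhedra. The spaces $\mathcal V_h\subset H_0(\mathrm{curl},\Omega)$ are the lowest-order Nédélec spaces on a shape-regular, quasi-uniform family of tetrahedral meshes of width $h$ that resolve $\Gamma$.

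In this case, we write $P_h$ and $\Lambda_h$. If $Pa$ is chosen divergence-free in $\Omega_I$, then $Pa$ and its curl belong to $H^s(\Omega_I)$ for some $s>1/2$ [13, Prop. 3.7]. Céa's lemma and the interpolation estimate [15, Thm. 5.41] yield

$$
\|\nabla\times(P-P_h)a\|\le Ch^{1/2}|a|. \tag{7}
$$

In particular, $\Lambda_h\to\Lambda$, so that $\mathcal V_h$ defines a Galerkin model for small $h$.

### 2.2 Incremental passivity

**Definition 1.** A model is *incrementally io-passive* (input-output passive) if $\int_0^t\Delta v^T\Delta i\,d\tau\ge0$ for all pairs of trajectories and all $t\in[0,T]$.

**Definition 2.** The *critical resistance* $\rho(\mathcal V)\in[0,\infty]$ is the infimum of all $\rho\ge0$ such that

$$
\int_0^t\Delta i^T\Delta\psi'\,d\tau\ge-\rho\int_0^t|\Delta i|^2d\tau
$$

for all pairs of trajectories and all $t\in[0,T]$.

The pairs $(A,i)$ occurring in trajectories do not depend on $R$, and neither does $\rho(\mathcal V)$. Since $\Delta v=\Delta\psi'+R\Delta i$, a model is incrementally io-passive if $\lambda_{\min}(R)\ge\rho(\mathcal V)$, and it is not if $\lambda_{\max}(R)<\rho(\mathcal V)$.

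### 2.3 The surface field

For $a\in\mathbb R^m$, let

$$
\ell_a(\varphi)=(\chi a,\varphi)-\nu_I(\nabla\times Pa,\nabla\times\varphi),\qquad\varphi\in H_0(\mathrm{curl},\Omega).
$$

This functional annihilates all fields that vanish on $\Omega_C$ or on $\Omega_I$. It therefore depends only on the tangential trace of $\varphi$ on $\Gamma$.

**Definition 3.** The windings are *coupled to the conductor* if $\ell_a\ne0$ for some $a$.

If $\ell_a=0$, then $Pa$ is also the potential generated by the current $a$ when the conductor is replaced by air. Hence the windings are coupled whenever the magnetic field of one of them in air does not vanish identically on $\Omega_C$.

We fix a finite atlas of Cartesian charts $\xi=(y,\xi_3)$ in which $\Omega_C$ is given by $\xi_3>\gamma(y)$ with a Lipschitz function $\gamma$. A field $F$ on $\Omega_I$ *has boundary values* if, in each chart, $F(y,\gamma(y)-z)$ converges in $L^2_{\rm loc}(dy)$ as $z\downarrow0$.

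**Theorem 1.** *The field $H=\nu_I\nabla\times Pa$ on $\Omega_I$ has boundary values $G\in L^p(\Gamma;\mathbb R^3)$ for some $p>2$. They satisfy $G\cdot n=0$ and $\ell_a(\varphi)=\int_\Gamma(n\times G)\cdot\varphi\,dS$ for all $\varphi\in C_c^\infty(\Omega;\mathbb R^3)$.*

*Proof.* We use Costabel's splitting [16]. We have $\nabla\times H=\chi a$ and $\nabla\cdot H=0$ in $\Omega_I$, and $H\cdot n=0$ on $\Gamma$. Multiplication by a cut-off function gives a field $F$ with square integrable curl and divergence and zero normal trace on a star-shaped Lipschitz domain $D\subset\Omega_I$. Subtract an $H^1$ vector potential of $\nabla\times F$ [12, Thm. I.3.4] and the gradient of the Newtonian potential of the remaining divergence. This yields $F=Z+\nabla\phi$ with $Z\in H^1(D;\mathbb R^3)$ and a harmonic function $\phi\in H^1(D)$. The Neumann datum of $\phi$ is the normal trace of $-Z$, which lies in $L^4(\partial D)$.

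By [17, 18], there is $p\in(2,4]$ such that, for Neumann data in $L^p(\partial D)$, the gradient $\nabla\phi$ has nontangential limits almost everywhere and a nontangential maximal function in $L^p(\partial D)$. The first claim follows by dominated convergence and the trace theorem for $Z$. The other two follow from Green's formulas on the shifted graphs as $z\downarrow0$. ∎

In particular, $\ell_a\neq0$ implies $G\ne0$.

## 3 The nonlinear skin effect limit

### 3.1 The half-line problem

A *law* is a function $\mathbb R\to\mathbb R$ that vanishes at zero and has difference quotients in $[m_C,L_C]$. For any law $g$ and $f\in L^2(0,1)$, consider

$$
w_s=\partial_zg(w_z)\quad(z>0,\ 0<s<1),\qquad g(w_z)(0,s)=f(s),\qquad w(z,0)=0. \tag{8}
$$

This problem has a unique weak solution in $C([0,1];L^2)\cap L^2(0,1;H^1)$ [14, Sect. III.4]. We set $U=g(w_z)$ and $\Phi_g[f]=-w(0,\cdot)$. These are the magnetic field in a conducting half-space and the flux it carries. If $\tilde w$ corresponds to $(\tilde g,\tilde f)$, then testing with $w-\tilde w$ gives

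$$
\|w-\tilde w\|_{L^2(0,1;H^1)}\le C\big(\|f-\tilde f\|_{L^2}+\|g(w_z)-\tilde g(w_z)\|_{L^2(0,1;L^2)}\big), \tag{9}
$$

where $C$ depends only on $m_C$ and $L_C$. Hence $\Phi_g$ is Lipschitz continuous on $L^2(0,1)$, uniformly in $g$, and $\Phi_g[f]$ is continuous under pointwise convergence of laws. For $f\in C_c^\infty(0,1)$, time shifts show that $w\in H^1(0,1;H^1)$ and $U\in L^2(0,1;H^1)$, with norms at most $C\|f\|_{H^1}$.

### 3.2 Convergence of the flux linkage

For the material law $g$ and the surface field $G$ belonging to $a$, define

$$
\Psi[I]=\int_\Gamma|G|\,\Phi_g\big[|G|\,I\big]\,dS,\qquad I\in L^2(0,1).
$$

This operator describes the conductor's contribution to the flux linkage at high frequencies.

**Theorem 2.** *Let Assumption 1 hold, let $I\in C_c^\infty(0,1)$, and prescribe the current $i(t)=a\,I(t/(\sigma_C\varepsilon^2))$. Then*

$$
\varepsilon^{-1}\big(a^T\psi(\sigma_C\varepsilon^2\,\cdot)-a^T\Lambda_{\mathcal V}a\,I\big)\to\Psi[I]\quad\text{in }L^2(0,1)
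$$

*for the field model as $\varepsilon\to0$. Under Assumption 2, the same holds for $\mathcal V=\mathcal V_h$ as $\varepsilon\to0$ and $h/\varepsilon\to0$.*

*Proof.* We begin with the field model and write $\ell=\ell_a$. In the time variable $s=t/(\sigma_C\varepsilon^2)$, the field $W$ from (3) satisfies

$$
\varepsilon^{-2}(W_s,\varphi)_C+(g(\nabla\times W),\nabla\times\varphi)_C+\nu_I(\nabla\times W,\nabla\times\varphi)_I=I\,\ell(\varphi). \tag{10}
$$

By (3), $a^T\psi-a^T\Lambda a\,I=(\chi a,W)=\ell(W)$. We approximate both $W$ and the magnetic field by boundary layers.

*Step 1: Patches.* Fix $\mu\in(0,1)$. The constants $C$ below do not depend on $\mu$ or $\varepsilon$. By Vitali's covering theorem, there are finitely many disjoint balls $B_k\subset\Omega$ and functions $\theta_k\in C_c^\infty(B_k;[0,1])$ such that

$$
\int_\Gamma\Big|G-\sum_k\theta_kG_k\Big|^2dS+\sum_k|G_k|^2\int_{\Gamma\cap B_k}\big((1-\theta_k)^2+|n-n_k|^2\big)\,dS\le\mu^2. \tag{11}
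$$

Here, each $B_k$ lies in one chart and is centred at a Lebesgue point of $(n,G)$ with values $n_k$ and $G_k\ne0$, where $G_k\cdot n_k=0$. In this chart, put $d_k=n_{k,3}\,(\xi_3-\gamma(y))_+$. Then $d_k=0$ on $\Omega_I$. On $\Omega_C$, we have $\nabla d_k=(n_{k,3}/n_3)\,n$ with $n$ evaluated at $(y,\gamma(y))$, so that $|\nabla d_k-n_k|\le C|n-n_k|$.

For time-dependent fields, let $[\![F]\!]^2=\varepsilon^{-1}\int_0^1\|F\|^2ds$, with subscripts as before. We write $F\approx\tilde F$ on a subdomain if $\limsup_{\varepsilon\to0}[\![F-\tilde F]\!]\le C\mu$ there.

*Step 2: Extension.* Extend a field $F\in H(\mathrm{curl},\Omega_I)$ to $H(\mathrm{curl},\Omega)$ by a partition of unity and pull-back under the bi-Lipschitz reflections $(y,\xi_3)\mapsto(y,2\gamma(y)-\xi_3)$. Let $F^\varepsilon$ be this extension multiplied by $(1-\operatorname{dist}(\cdot,\Omega_I)/\varepsilon)_+$. If $F$ has boundary values, then Fubini's theorem gives

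$$
\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\big(\|F^\varepsilon\|_C^2+\varepsilon^2\|\nabla\times F^\varepsilon\|_C^2\big)\le C\int_\Gamma|F|^2dS. \tag{12}
$$

Integration by parts over $\Omega$ shows that $\ell(\varphi)=(H^\varepsilon,\nabla\times\varphi)_C-(\nabla\times H^\varepsilon,\varphi)_C$. Hence, for small $\varepsilon$ and time-dependent $\varphi$,

$$
\varepsilon^{-1}\|\ell(\varphi)\|_{L^2(0,1)}\le C\big([\![\nabla\times\varphi]\!]_C+[\![\varphi/\varepsilon]\!]_C\big). \tag{13}
$$

*Step 3: Approximate fields.* Let $w_k$ and $U_k$ belong to (8) with $f=|G_k|I$, and let $e_k=G_k/|G_k|$. With all profiles evaluated at $(d_k/\varepsilon,s)$, set

$$
\tilde W=\varepsilon\sum_k\theta_kw_k\,e_k\times n_k,\qquad \tilde H=\sum_k\theta_kU_ke_k+I\,\Big(H-\sum_k\theta_kG_k\Big)^{\varepsilon}.
$$

Then $\tilde H\in H(\mathrm{curl},\Omega)$ and $\tilde H=IH$ on $\Omega_I$. As in Step 2, it follows that

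$$
I\,\ell(\varphi)=(\tilde H,\nabla\times\varphi)_C-(\nabla\times\tilde H,\varphi)_C. \tag{14}
$$

Let $\Theta\in C_c(B_k)$, let $\omega=\omega(y)$ be bounded, and let $q\in L^2((0,\infty)\times(0,1))$. The substitution $z=d_k/\varepsilon$ and dominated convergence give

$$
\limsup_{\varepsilon\to0}\,[\![\Theta\,\omega\,q(d_k/\varepsilon,s)]\!]_C^2\le C\|q\|_{L^2}^2\int_\Gamma\Theta^2\omega^2\,dS .
$$

The profiles $w_k$, $U_k$ and their $z$-derivatives have $L^2$ norms at most $C|G_k|$. Moreover, $|g(\theta b)-\theta g(b)|\le2L_C\min(\theta,1-\theta)|b|$ for $\theta\in[0,1]$. Together with (11) and (12), these facts yield

$$
\begin{gathered}
\nabla\times\tilde W\approx\sum_k\theta_k\,\partial_zw_k\,e_k,\qquad
\tilde H\approx\sum_k\theta_kU_ke_k\approx g(\nabla\times\tilde W),\\
\varepsilon\nabla\times\tilde H\approx\sum_k\theta_k\,\partial_zU_k\,n_k\times e_k=-\tilde W_s/\varepsilon
\end{gathered}\tag{15}
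$$

on $\Omega_C$. The terms containing $\nabla\theta_k$ carry an extra factor $\varepsilon$ and disappear in the limit. On $\Omega_I$, only such terms occur, so $\nabla\times\tilde W\approx0$ there.

*Step 4: Error estimate.* Let $E=W-\tilde W$, which vanishes on $\Omega_C$ at $s=0$. Taking $\varphi=E$ in (10) and (14), we obtain

$$
\begin{aligned}
\tfrac12\tfrac{d}{ds}\|E/\varepsilon\|_C^2+m_\nu\|\nabla\times E\|^2
&\le\big(\|\tilde H-g(\nabla\times\tilde W)\|_C+\nu_I\|\nabla\times\tilde W\|_I\big)\|\nabla\times E\|\\
&\quad+\|\tilde W_s/\varepsilon+\varepsilon\nabla\times\tilde H\|_C\,\|E/\varepsilon\|_C .
\end{aligned}
$$

Gronwall's inequality and (15) give $E/\varepsilon\approx0$ on $\Omega_C$ and $\nabla\times E\approx0$ on $\Omega$. By (13), $\limsup\varepsilon^{-1}\|\ell(E)\|_{L^2(0,1)}\le C\mu$. Furthermore, Theorem 1 shows that

$$
\varepsilon^{-1}\ell(\tilde W)=\sum_k\Phi_g\big[|G_k|I\big]\int_\Gamma\theta_k\,(n\times G)\cdot(n_k\times e_k)\,dS .
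$$

Since $(n_k\times G_k)\cdot(n_k\times e_k)=|G_k|$ and $\Phi_g$ is Lipschitz continuous, (11) implies that this differs from $\Psi[I]$ by at most $C\mu$ in $L^2(0,1)$. As $\mu$ was arbitrary, the first claim follows.

*Step 5: Finite elements.* All limits now refer to $\varepsilon\to0$ and $h/\varepsilon\to0$. Choose the balls so that $\gamma$ is affine over each of them. In $\tilde W$, replace $w_k$ by a smooth function of bounded support that vanishes at $s=0$ and lies within $\mu|G_k|$ of $w_k$ in $H^1(0,1;H^1)$.

The resulting field is continuous, and it is smooth on each element. For fixed $\mu$, its first and second spatial derivatives are $O(1)$ and $O(1/\varepsilon)$ in a layer of volume $O(\varepsilon)$, and $O(\varepsilon)$ elsewhere. The same is true for its $s$-derivative. The interpolation errors in the scaled norms are therefore $O(h/\varepsilon)$, and the edge interpolant $\tilde W_h$ satisfies

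$$
(\tilde W_h-\tilde W)/\varepsilon\approx0\ \text{ and }\ \partial_s(\tilde W_h-\tilde W)/\varepsilon\approx0\ \text{ on }\Omega_C,\qquad\nabla\times(\tilde W_h-\tilde W)\approx0\ \text{ on }\Omega .
$$

The discrete field $W_h$ satisfies (10) on $\mathcal V_h$, and the flux identity following it, with $\ell$ replaced by $\ell+\nu_I(\nabla\times(P-P_h)a,\nabla\times\,\cdot\,)$. By (7), $[\![\nabla\times(P-P_h)a]\!]^2\le Ch/\varepsilon\to0$. Thus Step 4 applies to $E=W_h-\tilde W_h$ with one more residual, which tends to zero. The additional term in the scaled flux linkage is at most $C(h/\varepsilon)^{1/2}[\![\nabla\times W_h]\!]$ and tends to zero as well. ∎

## 4 Loss of incremental passivity in the field model

A slowly varying bias current changes the response of a nonlinear material to fast pulses, and the power in this change can exceed the cost of the bias. This is the mechanism of magnetic amplifiers, cf. [19]. The difficulty is that $\Psi$ is an average over $\Gamma$, in which the effects of the bias at different points might cancel. To exclude this, we first study steps and pulses on the half-line.

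### 4.1 Step and pulse responses

The coefficient $S$ in the next theorem is, up to a factor, Philip's sorptivity [20]. It is traditionally approximated by weighted integrals of the material coefficient, e.g., [21]. We need an inequality with a remainder.

**Theorem 3.** *Let $g$ be a law with inverse $\beta$, and let $\omega=\sqrt{\beta'}$ on $(0,1)$. Then $\Phi_g[1](s)=2S(\omega)\sqrt{s/\pi}$ with a number $S(\omega)$ that depends only on $\omega$. Moreover:*

a) *If $\omega_j$ converges in $L^1(0,1)$ to a constant $\omega_0$, then $S(\omega_j)\to\omega_0$.*

b) *There are a probability density $\varpi$ on $(0,1)$ and, for each compact interval $J\subset(0,1)$, a constant $c_J>0$, all independent of $\omega$, such that*

$$
S(\omega)-\int_0^1\varpi\,\omega\,du\ \ge\ c_J\min_{\omega_0\in\mathbb R}\int_J(\omega-\omega_0)^2du .
$$

*Proof.* By uniqueness and scaling, $w(z,s)=\sqrt s\,w_1(x)$ with $x=z/\sqrt s$ and $w_1\in H^1(0,\infty)$. The function $u=g(w_1')$ satisfies $2u'=w_1-xw_1'$ and $u(0)=1$, and hence $2u''=-x\,(\beta(u))'$. Thus $q=-u'$ solves $q'=-\frac12x\,k(x)\,q$ with a measurable coefficient $k(x)\in[1/L_C,1/m_C]$.

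Since $u\in L^2$, we have $\int_0^\infty q\,dx=1$. It follows that $ce^{-Cx^2}\le q\le Ce^{-cx^2}$, uniformly in $g$, and that $u$ decreases from $1$ to $0$. In particular, the solution depends only on $\omega$. The asserted formula holds with $S(\omega)=\sqrt\pi\,q(0)$.

For constant $\omega=\omega_0$, we have $u=\operatorname{erfc}(\omega_0x/2)$ and $S=\omega_0$. Statement a) follows from (9) after extending each $\omega_j$ by $\omega_0$ outside $(0,1)$.

To prove b), take $u\in(0,1)$ as the independent variable. Then

$$
x'=-1/q,\qquad q'=\tfrac12x\,\omega^2 .
$$

Let $x_1$ and $q_1$ be these functions for $\omega=1$, and put $k_1=q_1-\frac12ux_1$ and $y=x_1/x$. We have $k_1'=u/(2q_1)$ and $k_1(0+)=0$, so $k_1>0$. Using also $(u/q_1)'=k_1/q_1^2$ and $xy'=y/q-1/q_1$, we compute

$$
\begin{aligned}
\Big(\frac{uq}{q_1}+\frac{x_1^2k_1}{x}\Big)'
&=\frac{ux}{2q_1}\,(\omega^2+y^2)+k_1q\Big(\frac1{q_1}-\frac yq\Big)^2\\
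&=\frac{ux_1}{q_1}\,\omega+\frac{ux}{2q_1}\,(\omega-y)^2+k_1q\,x^2\,(y')^2 .
\end{aligned}
$$

As $u\to0$, the expression differentiated on the left tends to $0$, by the Gaussian decay of $q$ and $q_1$ and the boundedness of $u/q_1$. As $u\to1$, it tends to $S(\omega)$, because $q_1\to1/\sqrt\pi$ and both $x$ and $x_1$ are comparable to $1-u$. With $\varpi=ux_1/q_1$, this gives

$$
S(\omega)-\int_0^1\varpi\,\omega\,du=\int_0^1\Big(\frac{ux}{2q_1}(\omega-y)^2+k_1q\,x^2(y')^2\Big)du .
$$

The choice $\omega=1$ shows that $\int_0^1\varpi\,du=1$. On $J$, the Gaussian bounds imply that both weights on the right are bounded below uniformly in $\omega$. Poincaré's inequality for $y$ on $J$ completes the proof. ∎

Next, we show that a short pulse after a period of rest depends only on the bias. For a law $g$ with inverse $\beta$ and for $\lambda\in\mathbb R$, define the shifted law $g^\lambda(b)=g(b+\beta(\lambda))-\lambda$.

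**Theorem 4.** *Let $0<s_0-D<s_0<s_0+\tau<1$ and $|f|\le M$. Suppose that $f=\lambda$ on $(s_0-D,s_0)$ and $f(s_0+\tau s)=\lambda+\tilde f(s)$ for $s\in(0,1)$. Then, for every law $g$ and every $\theta\in C_c^\infty(0,1)$,*

$$
\Big|\int_0^1\theta'(s)\Big(\tau^{-1/2}\Phi_g[f](s_0+\tau s)-\Phi_{g^\lambda}[\tilde f](s)\Big)ds\Big|\le CM\|\theta'\|_{L^2}\sqrt{\tau/D},
$$

*where $C$ depends only on $m_C$ and $L_C$.*

*Proof.* By (9), we may assume that $g$ and $f$ are smooth and that $f$ vanishes near $0$. Then $U$ is a bounded classical solution of $U_s=g'(w_z)U_{zz}$ [22], and $|U|\le M$ by the maximum principle. The function $\operatorname{erf}\big(z/\sqrt{4m_C(s-s_0+D)}\big)$ is a supersolution of this linear equation, because it is concave in $z$ and $g'\ge m_C$. Comparison on $(s_0-D,s_0)$ gives $|U(z,s_0)-\lambda|\le CMz/\sqrt D$.

The rescaled function

$$
\hat w(z,s)=\tau^{-1/2}\big(w(\sqrt\tau z,s_0+\tau s)-w(0,s_0)\big)-\beta(\lambda)z
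$$

therefore solves (8) for $(g^\lambda,\tilde f)$, except that its initial value only satisfies $|\hat w(z,0)|\le CM\sqrt{\tau/D}\,z^2$. Let $V$ be the difference between $\hat w$ and the solution with zero initial value. Testing with $Ve^{-z}$ yields

$$
\tfrac12\tfrac d{ds}\int_0^\infty V^2e^{-z}dz+m_C\int_0^\infty V_z^2e^{-z}dz\le L_C\int_0^\infty|V_z||V|e^{-z}dz .
$$

Gronwall's inequality and the trace theorem give $\|V(0,\cdot)\|_{L^2(0,1)}\le CM\sqrt{\tau/D}$. The constant $w(0,s_0)$ drops out since $\int_0^1\theta'ds=0$. ∎

### 4.2 Characterization of incremental passivity

In the skin effect limit, the incremental energy supplied to the conductor is

$$
Q(I_1,I_2)=-\int_0^1(I_1-I_2)'\,\big(\Psi[I_1]-\Psi[I_2]\big)\,ds .
$$

**Theorem 5.** *If $G\ne0$ and $\nu_C$ is not constant on $(0,\infty)$, then $Q(I_1,I_2)<0$ for some $I_1,I_2\in C_c^\infty(0,1)$.*

*Proof.* Suppose that $Q\ge0$ for all such pairs. By continuity of $\Psi$, this remains true whenever $I_1\in L^2(0,1)$ and $I_1-I_2\in C_c^\infty(0,1)$. Rescale $a$ so that $\int_\Gamma|G|^2dS=1$. For a function $F$ of $r>0$, write $\langle F(r)\rangle=\int_\Gamma F(|G|)|G|^2dS$. With the laws $g_r(b)=g(rb)/r$, we then have $\Psi[I]=\langle\Phi_{g_r}[I]\rangle$. Let $\beta=g^{-1}$ and $\omega=\sqrt{\beta'}$ on $(0,\infty)$. We show that $\omega$ is constant.

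*Step 1: The mean step response does not depend on the bias.* Fix $\lambda,\alpha>0$, $\mu\in\mathbb R$ and $\theta,I_0\in C_c^\infty(0,1)$ with $I_0=\lambda$ on $[\frac14,\frac34]$. For large $N$, let $\tau=N^{-3/2}$ and $s_k=\frac14+\frac k{4N}$, and set

$$
I_1=I_0+\alpha\sum_{k=1}^N\mathbb 1_{(s_k,s_k+\tau)},\qquad
I_2=\alpha\sum_{k=1}^N\mathbb 1_{(s_k,s_k+\tau)}+\mu\sum_{k=1}^N\theta\Big(\frac{\cdot-s_k}{\tau}\Big).
$$

Then

$$
0\le Q(I_1,I_2)=-\int_0^1I_0'\,\Delta\Psi\,ds+\mu\sum_{k=1}^N\int_0^1\theta'(s)\,\Delta\Psi(s_k+\tau s)\,ds .
$$

The first term is bounded in $N$. Theorem 4 applies to each pulse with $D=1/(8N)$, uniformly in $k$ and $r$. We have $\tau/D\to0$, while $N\sqrt\tau\to\infty$. Dividing by $N\sqrt\tau$ and letting $N\to\infty$, we obtain

$$
\mu\int_0^1\theta'\,\big\langle\Phi_{(g_r)^\lambda}[\alpha]-\Phi_{g_r}[\alpha+\mu\theta]\big\rangle\,ds\ge0 .
$$

Letting $\mu\to0$ from both sides shows that the integral vanishes for $\mu=0$. Choose $\theta$ with $\int_0^1\theta'\sqrt s\,ds\ne0$ and rescale the steps to height one. Theorem 3 then yields

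$$
\big\langle S\big(\omega(r(\lambda+\alpha\,\cdot))\big)\big\rangle=\big\langle S\big(\omega(r\alpha\,\cdot)\big)\big\rangle\qquad\text{for all }\lambda,\alpha>0. \tag{16}
$$

*Step 2: Small steps.* By Fubini's theorem, almost every $\lambda>0$ has the property that $r\lambda$ is a Lebesgue point of $\omega$ for $\langle\cdot\rangle$-almost every $r$. For such $\lambda$, Theorem 3 a) shows that the left-hand side of (16) tends to $\langle\omega(r\lambda)\rangle$ as $\alpha\to0$. Hence the right-hand side has a limit $\omega_0$, and

$$
\langle\omega(r\lambda)\rangle=\omega_0\qquad\text{for almost all }\lambda>0. \tag{17}
$$

By (17), $\langle\int_0^1\varpi(u)\,\omega(r\alpha u)\,du\rangle=\omega_0$ for every $\alpha$. Consequently, the nonnegative remainder in Theorem 3 b), evaluated at $\omega(r\alpha\,\cdot)$, has a mean that tends to zero as $\alpha\to0$. We can thus select numbers $b_j>0$ for which the remainder at $\omega(b_j\,\cdot)$ tends to zero. After passing to a subsequence,

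$$
\omega(b_j\,\cdot)\ \text{ converges to a constant in }L^2_{\rm loc}(0,1). \tag{18}
$$

*Step 3: A Tauberian argument.* We argue as in Wiener's theorem [23, Chap. 9]. The function $F(t)=\omega(e^t)-\omega_0$ is bounded, and (17) states that $\langle F(t+\log r)\rangle=0$ almost everywhere. Its distributional Fourier transform $\hat F$ is therefore supported in the real zero set $\mathcal Z$ of

$$
\varsigma\mapsto\int_\Gamma|G|^{2+\mathrm i\varsigma}\,dS .
$$

Since $\Gamma$ has finite area and $G\in L^p(\Gamma)$ with $p>2$, this function is holomorphic in a strip around the real axis. It equals $1$ at the origin. Hence $\mathcal Z$ is discrete and $0\notin\mathcal Z$.

For $\varsigma_0\in\mathcal Z$, choose $K$ with $\hat K\in C_c^\infty(\mathbb R)$ such that $\hat K=1$ near $\varsigma_0$ and the support of $\hat K$ contains neither $0$ nor another point of $\mathcal Z$. Then $K*F$ is bounded and has Fourier support in $\{\varsigma_0\}$. Thus $(K*F)(t)=z_0e^{\mathrm i\varsigma_0t}$ for some $z_0\in\mathbb C$.

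By (18), $F(\log b_j+\cdot)$ converges to a constant in $L^1_{\rm loc}(-\infty,0)$. As $\int K\,dt=0$, we obtain for every $t_0>0$ that

$$
|z_0|=\limsup_{j\to\infty}|(K*F)(\log b_j-t_0)|\le2\|F\|_{L^\infty}\int_{|t|\ge t_0}|K|\,dt .
$$

Hence $z_0=0$, so $\hat F$ vanishes near every point of $\mathcal Z$. It follows that $F=0$. Then $\nu_C=\omega_0^{-2}$ on $(0,\infty)$, a contradiction. ∎

We can now answer our question for the field model.

**Theorem 6.** *Let Assumption 1 hold. If $\nu_C$ is not constant on $(0,\infty)$ and the windings are coupled to the conductor, then the field model has infinite critical resistance. It is therefore not incrementally io-passive for any $R$ and any $T>0$. In all other cases, the map $v\mapsto i$ is linear, and the field model is incrementally io-passive for all $R$ and $T$.*

*Proof.* In the first case, choose $a$ with $G\ne0$ and $I_1,I_2$ as in Theorem 5. Prescribe the currents $i_j(t)=a\,I_j(t/(\sigma_C\varepsilon^2))$ with $\sigma_C\varepsilon^2\le T$. We integrate by parts and apply Theorem 2. The leakage inductance does not contribute, because $\int_0^1\Delta I'\,\Delta I\,ds=0$. This gives

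$$
\int_0^T\Delta i^T\Delta\psi'\,dt=\varepsilon\big(Q(I_1,I_2)+o(1)\big),\qquad
\int_0^T|\Delta i|^2dt=\sigma_C\varepsilon^2|a|^2\|\Delta I\|_{L^2}^2 . \tag{19}
$$

The quotient tends to $-\infty$ as $\varepsilon\to0$.

If $\nu_C$ is constant on $(0,\infty)$, then (1) is linear. If the windings are not coupled, then $A=Pi$ with $\Lambda i'+Ri=v$ and $i(0)=0$ is the unique trajectory. In both cases, $v\mapsto i$ is linear, and the claim follows from (4). ∎

**Remark 7.**

a) In the first case of Theorem 6, there is no nonnegative incremental storage function that vanishes for equal states. Nor can a sequence of incrementally io-passive surrogate models of any kind converge to the field model, even weakly in $L^2$ for each input, since the inequality in Definition 1 passes to such limits.

b) The violating currents have a fixed amplitude, and only their time scale depends on $R$. For large $R$, this time scale may lie outside the range in which the MQS equations describe a given device. The theorem is a statement about the equations.

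## 5 Incremental passivity of the FEM and POD models

In a Galerkin model, the skin layer cannot become arbitrarily thin. This is measured by

$$
\kappa(\mathcal V)=\sup\big\{\|\nabla\times\varphi\|_C:\ \varphi\in\mathcal V,\ \|\varphi\|_C\le1\big\}<\infty .
$$

**Theorem 8.** *Under Assumption 1, every Galerkin model satisfies*

$$
\rho(\mathcal V)\le\frac{\eta^2c_\chi^2\,\kappa(\mathcal V)^2}{4\sigma_Cm_\nu^2}. \tag{20}
$$

*If, in addition, Assumption 2 holds, $\nu_C$ is not constant on $(0,\infty)$ and the windings are coupled to the conductor, then*

$$
c\,h^{-1}\le\rho(\mathcal V_h)\le C\,h^{-2}
$$

*for all sufficiently small $h$.*

*Proof.* Write $\Delta g(\nabla\times A)=\bar\nu\,\nabla\times\Delta A+N$, where $|N|\le\eta|\nabla\times\Delta A|$. Testing the difference of two equations (2) with $\partial_t\Delta A$ gives

$$
\Delta i^T\Delta\psi'=\sigma_C\|\partial_t\Delta A\|_C^2+(N,\nabla\times\partial_t\Delta A)_C+\tfrac12\tfrac d{dt}\big(\bar\nu\|\nabla\times\Delta A\|_C^2+\nu_I\|\nabla\times\Delta A\|_I^2\big).
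$$

By the definition of $\kappa(\mathcal V)$ and Young's inequality, the first two terms sum to at least

$$
-\frac{\eta^2\kappa(\mathcal V)^2}{4\sigma_C}\,\|\nabla\times\Delta A\|_C^2 .
$$

Integration and (5) yield (20). The inverse inequality $\kappa(\mathcal V_h)\le C/h$ gives the upper bound for $\mathcal V_h$.

By Theorem 2, relation (19) also holds for $\mathcal V_h$ as $\varepsilon\to0$ and $h/\varepsilon\to0$. Hence there is $\mu>0$ such that its first integral is at most $\frac12\varepsilon\,Q(I_1,I_2)<0$ whenever $\varepsilon\le\mu$ and $h\le\mu\varepsilon$. For $h\le\mu^2$, the choice $\varepsilon=h/\mu$ gives the lower bound. ∎

**Remark 9.** For a POD model, $\kappa(\mathcal V)$ is obtained from a generalized eigenvalue problem whose size is the number of POD modes. It does not exceed the constant of the underlying FEM space. Thus (20) provides an inexpensive sufficient condition for incremental io-passivity. Under the assumptions of the second part of Theorem 8, this property is an artefact of the discretization: for every fixed $R$, all sufficiently fine FEM models lack it.

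## 6 Enforcing incremental passivity

By Theorem 6, a resistor in series cannot make the field model incrementally io-passive. We now show that a resistor in parallel can. It produces the output

$$
y_\delta=i+\delta\,v
$$

with a constant $\delta\ge0$. An output perturbation of this form, with a coefficient depending on time and on the input, is used in [3] for ordinary passivity. We apply Definition 1 with $y_\delta$ in place of $i$.

**Theorem 10.** *Let Assumption 1 hold. The field model and every Galerkin model are incrementally io-passive with the output $y_\delta$ whenever*

$$
\delta\ge\delta_{\mathcal V}:=\frac{\eta^2c_\chi^2}{16\,m_\nu^3\,\lambda_{\min}(\Lambda_{\mathcal V})\,\lambda_{\min}(R)} .
$$

*Conversely, if $\nu_C$ is not constant on $(0,\infty)$ and the windings are coupled to the conductor, then the field model requires $\delta\ge c\,(1+\lambda_{\max}(R))^{-3}$ with $c>0$ independent of $R$.*

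*Proof.* Given two trajectories, let $(\bar A,\bar\imath)$ be the response to the input $\Delta v$ of the linear model on $\mathcal V$ with $\nu_C=\bar\nu$. Set $E=\Delta A-\bar A$, $j=\Delta i-\bar\imath$ and $\psi_E=\int_\Omega\chi^TE\,d\xi$, so that $\psi_E'=-Rj$. Let $B_1$, $B_2$, $\bar B$ and $B_E$ be the curls of $A_1$, $A_2$, $\bar A$ and $E$. Then

$$
\sigma_C(\partial_tE,\varphi)_C+(g(B_1)-g(B_2)-\bar\nu\bar B,\nabla\times\varphi)_C+\nu_I(B_E,\nabla\times\varphi)_I=(\chi j,\varphi). \tag{21}
$$

Since $B_1=B_2+\bar B+B_E$, adding and subtracting $g(B_2+\bar B)$ gives

$$
\big(g(B_1)-g(B_2)-\bar\nu\bar B\big)\cdot B_E\ge m_C|B_E|^2-\eta|\bar B||B_E|\ge-\frac{\eta^2}{4m_\nu}|\bar B|^2 .
$$

For $\varphi=E$, the right-hand side of (21) equals $-\frac12\frac d{dt}\,\psi_E^TR^{-1}\psi_E$. Integrating and applying (5) to the linear model, we obtain

$$
\nu_I\int_0^t\|B_E\|_I^2\,d\tau\le\frac{\eta^2}{4m_\nu}\int_0^t\|\bar B\|_C^2\,d\tau\le\frac{\eta^2c_\chi^2}{4m_\nu^3}\int_0^t|\bar\imath|^2d\tau .
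$$

For $\varphi=P_{\mathcal V}j$, equation (21) and the Cauchy–Schwarz inequality give $j^T\Lambda_{\mathcal V}j\le\nu_I\|B_E\|_I^2$. Therefore,

$$
\|j\|_{L^2(0,t)}^2\le4\,\delta_{\mathcal V}\,\lambda_{\min}(R)\,\|\bar\imath\|_{L^2(0,t)}^2 .
$$

Using (4) for the linear model, we conclude that

$$
\int_0^t\Delta v^T\Delta y_\delta\,d\tau\ge\lambda_{\min}(R)\|\bar\imath\|_{L^2(0,t)}^2-\|\Delta v\|_{L^2(0,t)}\|j\|_{L^2(0,t)}+\delta\|\Delta v\|_{L^2(0,t)}^2\ge0 .
$$

For the converse, take the currents from the proof of Theorem 6 with $\varepsilon=\varepsilon_0/(1+\lambda_{\max}(R))$. If $\varepsilon_0$ is small enough, independently of $R$, then (19) gives $\int_0^T\Delta v^T\Delta i\,dt\le-c\,\varepsilon$. By (6), $\int_0^T|\Delta v|^2dt\le C\varepsilon^{-2}$. Hence $\delta\ge c\,\varepsilon^3$ is necessary. ∎

**Remark 11.** The POD space of [3, Sect. 4] contains the fields $P_ha$, which are spanned by its last $m$ basis functions. A POD model therefore has the same leakage inductance, and the same $\delta_{\mathcal V}$, as the FEM model from which it is derived. Under Assumption 2, $\Lambda_h\to\Lambda$ by (7). Thus one constant $\delta$ serves the field model, all sufficiently fine FEM models and all their POD reductions, for every input and every time horizon. The perturbation changes the output by exactly $\delta\,|v(t)|$.

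## 7 Conclusion

We have characterized incremental passivity of the quasilinear MQS system with windings outside the conductor. If the windings are coupled to the conductor, it holds exactly for linear materials. FEM and POD models acquire the property at a finite resistance because they cannot resolve arbitrarily thin skin layers. A constant parallel conductance enforces it for the field model and, uniformly under Assumption 2, for its FEM and POD approximations.

The exact growth of the critical resistance between $h^{-1}$ and $h^{-2}$ remains open, as does the exact dependence of the smallest admissible $\delta$ on $R$. Windings inside the conductor and hyper-reduced models are not covered by our results.
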